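\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cp}{C_{\Phi}}
\newcommand{\nom}[1]{\|#1\|}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\begin{document}

\title{A Short Proof Of The Non-asymptotic Tracking Bound For Constant Stepsize Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the all-time mean square bound of Kumar, Borkar and Shetty for constant stepsize stochastic approximation with a slowly moving target. Subtracting a moving average of the noise from the iterates leaves a path that solves the underlying differential equation up to a small defect, and the triangle inequality then suffices. The bias, drift and transient terms keep their original constants. The remaining term is of the order of the square root of the stepsize, without the original powers of the dimension. Only second moments and first derivatives are used.
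\end{abstract}

\section{Introduction}

\subsection{Background}

The stochastic approximation scheme of Robbins and Monro \cite{RM} locates a zero of a function from noisy evaluations. If the function depends on a drifting parameter $y_n$, its zero $\lambda(y_n)$ moves too, and one keeps the stepsize $a$ fixed so that the iterates can follow it:
\begin{equation}
x_{n+1}=x_n+a\big[h(x_n,y_n)+M_{n+1}+\varepsilon_{n+1}\big],\qquad n\ge0. \label{alg}
\end{equation}
Here $x_n\in\R^d$, $M_{n+1}$ is noise and $\varepsilon_{n+1}$ is a bounded error.

Kumar, Borkar and Shetty \cite[Theorem 4.1]{KBS} bounded the root mean square distance from $x_n$ to $\lambda(y_n)$ for every $n$, assuming exponential stability of an associated equation of variation. Their bound consists of three explicit terms, due to the bounded error, the drift and the initial condition, and a term $O(\max\{a^{1.5}d^{3.25},a^{0.5}d^{2.5}\})$. The purpose of this note is to prove that theorem more simply.

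\subsection{Comparison with Prior Art}

The proof in \cite{KBS}, the only earlier one we know of, follows Thoppe and Borkar \cite{TB} in applying Alekseev's formula \cite{Alekseev} to the interpolated iterates. The error splits into six terms. The noise is not small, so cancellation between its increments has to be exploited. But each increment is multiplied by a transition matrix that depends on that same increment. The matrix is therefore replaced by a predictable one. A second perturbation argument, using second derivatives and fourth moments, pays for the replacement. The resulting sum is bounded by integrating a martingale concentration inequality, which brings in the powers of $d$.

We extract the cancellation before any transition matrix appears, by subtracting an averaged noise sequence. This device is not ours. Bravo and Cominetti \cite[Section 2.1]{BC} use it for nonexpansive fixed point iterations, and a similar auxiliary sequence occurs in Tsitsiklis's analysis of Q-learning \cite{Tsitsiklis}. It has recently given finite time bounds for strongly monotone problems \cite{CYOB} and for contractions in an arbitrary norm \cite{Chandak}. These works concern a fixed target and rely on a one-step inequality for the update map. Our other ingredient, Lemma \ref{lem:pert}, is also classical. It is the norm estimate that comes out of the usual proof of Alekseev's formula \cite{Alekseev,Brauer}, and we include the few lines of its proof.

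Tracking bounds under other hypotheses appear in \cite{Zhu}, in \cite{CDH} for strongly convex objectives, and in \cite{Khodadadian} for affine contractions. The setting of \cite{KBS} assumes neither convexity nor linearity, and its update map may expand distances for every $a>0$ (Remark 2 in Section \ref{sec:main}).

\subsection{Our contributions}

Theorem \ref{thm:main} below contains the theorem of \cite{KBS}. What is gained is the following.
\begin{enumerate}
\item Once the averaged noise is subtracted, the whole perturbation is small in norm, so only the norm of the transition matrix matters. The predictable replacement, the second perturbation argument and the concentration inequality all disappear. A one-line variance recursion takes their place.
\item The three explicit terms are unchanged, for all $n\ge0$ and all $0<a<1$. The fourth becomes $K_1\sqrt a+K_2a$, with explicit constants in which $d$ does not appear.
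\item The noise need only be orthogonal with bounded second moments. Exponential tails, fourth moments and second derivatives are not required.
\end{enumerate}
We do not optimize constants. In particular, $K_1$ involves the Lipschitz constant of $h$, which in \cite{KBS} enters only through terms of order $a$ that are then absorbed into the $O(\cdot)$ term.

\subsection{Organization}

Section 2 lists the assumptions, proves the deterministic estimate and subtracts the noise. Section 3 bounds the two resulting error terms, and Section 4 deduces the theorem. Section 5 concludes. The appendix states the textbook fact on differential equations that we use.

\subsection{Symbols and Notation}

We write $\nom{\cdot}$ for the Euclidean norm and its operator norm, and $\rms{X}:=\E[\nom{X}^2]^{1/2}$. The main symbols, with the sections that define them, are:
\begin{align*}
L,\ L_\lambda &= \text{Lipschitz constants of $h$ and $\lambda$ (2.1)}\\
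\epsilon,\ K_\gamma &= \text{rate of the signal and bound on its vector field (2.1)}\\
\varepsilon^*,\ \sigma,\ H &= \text{bounds on $\nom{\varepsilon_n}$, $\rms{M_n}$ and $\rms{h(x_n,y_n)}$ (2.1)}\\
Y(\cdot),\ z(\cdot) &= \text{signal and target on the clock $t_n=na$ (2.2)}\\
\varphi,\ \Phi &= \text{flow and transition matrix (2.2)}\\
\cp,\ \beta &= \text{stability constants (2.2)}\\
u_n,\ w(\cdot),\ \Xi(\cdot) &= \text{averaged noise, corrected path and its defect (2.3)}
\end{align*}

\section{Preliminaries}

\subsection{The tracking problem}

Fix $0<a<1$ and $\epsilon\ge0$. In (\ref{alg}), let $y_n=y(n)$, where
\[
\dot y(t)=a\epsilon\gamma(y(t)).
\]
Our standing assumptions are these.
\begin{itemize}
\item[(A1)] $\gamma$ is Lipschitz and $C_\gamma:=\sup_{t\ge0}\nom{y(t)}<\infty$. Put $K_\gamma:=\max_{\nom y\le C_\gamma}\nom{\gamma(y)}$.
\item[(A2)] On $\R^d\times\{\nom y\le C_\gamma\}$, the Jacobian $D(x,y)$ of $h$ in $x$ exists and is continuous, and
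\[
\nom{h(x,y)-h(x',y')}\le L\big(\nom{x-x'}+\nom{y-y'}\big).
\]
\item[(A3)] $\lambda$ is continuously differentiable, $\nom{\nabla\lambda}\le L_\lambda$, and $h(\lambda(y),y)=0$ for all $y$.
\item[(A4)] $\sup_n\rms{x_n}<\infty$. By (A2), this gives $H:=\sup_n\rms{h(x_n,y_n)}<\infty$.
\item[(A5)] $\nom{\varepsilon_n}\le\varepsilon^*$ and $\rms{M_n}\le\sigma$ for all $n\ge1$, and $\E\langle M_m,M_n\rangle=0$ for $m\ne n$.
\end{itemize}

All of these follow from the hypotheses of \cite{KBS}, and only two points need comment. First, $h$ is assumed there to have bounded second derivatives in $x$. Its difference quotients in $x$, which are jointly continuous, then converge uniformly, so $D$ is jointly continuous. Second, the noise there is a martingale difference sequence with sub-exponential tails, so that $\E[e^{\delta\nom{M_n}}]\le C_M$ for some $\delta,C_M>0$. Since $s^2\le 2e^{\delta s}/\delta^2$ for $s\ge0$, we may take $\sigma=\sqrt{2C_M}/\delta$, and square integrable martingale differences are orthogonal.

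\subsection{A deterministic estimate}

Let one iteration take time $a$. That is, put
\[
t_n:=na,\qquad Y(t):=y(t/a),\qquad z(t):=\lambda(Y(t)).
\]
Then $Y(t_n)=y_n$, $z(t_n)=\lambda(y(n))$ and $\dot Y=\epsilon\gamma(Y)$, so
\begin{equation}
\nom{\dot Y(t)}\le\epsilon K_\gamma,\qquad \nom{\dot z(t)}\le\epsilon K_\gamma L_\lambda. \label{speed}
\end{equation}
As $h(z(t),Y(t))=0$, the target $z(\cdot)$ is a solution of
\begin{equation}
\dot x(t)=f(t,x(t)),\qquad f(t,x):=h(x,Y(t))+\dot z(t). \label{ode}
\end{equation}
This is the unperturbed equation of \cite{KBS}, where the vector field is written $\tilde h(x,y)=h(x,y)+\epsilon\nabla\lambda(y)\gamma(y)$.\footnote{In \cite{KBS} the letter $y$ serves for both clocks. The pair $\dot z=a\tilde h(z,y)$, $\dot y=a\epsilon\gamma(y)$ is derived there on the clock of the iteration. The analysis then identifies $y(t_n)$ with $y_n$ and $z(t_n)$ with $\lambda(y(n))$, although the factor $a$ is retained in equation (25) of that paper. Our $Y$ makes this identification explicit.}

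Let $\varphi(t,s;x)$ be the value at time $t$ of the solution of (\ref{ode}) that starts from $x$ at time $s$. By Theorem \ref{thm:ode} in the appendix, $\varphi$ is continuously differentiable, $\Phi:=\partial_x\varphi$ is the transition matrix of the equation of variation along this solution, and
\begin{equation}
\partial_s\varphi(t,s;x)=-\Phi(t,s;x)f(s,x). \label{back}
\end{equation}
We make the stability assumption of \cite{KBS}:

\medskip
\noindent$(\dagger)$ There are $\cp,\beta>0$ such that $\nom{\Phi(t,s;x)}\le\cp e^{-\beta(t-s)}$ for all $t\ge s\ge0$ and $x\in\R^d$.
\medskip

\noindent In \cite{KBS} this is required for every starting point of both the state and the signal. We need it only along the given signal.

\begin{lem}\label{lem:pert}
For every continuous, piecewise $C^1$ path $w:[0,\infty)\to\R^d$ and every $t\ge0$,
\[
\nom{w(t)-z(t)}\le\cp e^{-\beta t}\nom{w(0)-z(0)}+\cp\int_0^te^{-\beta(t-s)}\nom{\dot w(s)-f(s,w(s))}\,ds.
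\]
\end{lem}

\begin{proof}
Put $p(s):=\varphi(t,s;w(s))$, so that $p(t)=w(t)$. By the chain rule and (\ref{back}),
\[
\dot p(s)=\Phi(t,s;w(s))\big[\dot w(s)-f(s,w(s))\big]
\]
for all but finitely many $s\in[0,t]$. So by $(\dagger)$ the second term on the right of the claim bounds $\nom{w(t)-p(0)}$. By $(\dagger)$ and the mean value inequality, the first term bounds $\nom{p(0)-z(t)}=\nom{\varphi(t,0;w(0))-\varphi(t,0;z(0))}$.
\end{proof}

\subsection{Perturbation analysis}

Define the averaged noise by
\begin{equation}
u_0:=0,\qquad u_{n+1}:=(1-a)u_n+aM_{n+1}. \label{avg}
\end{equation}
Let $w$ be the piecewise linear path with $w(t_n)=x_n-u_n$. When (\ref{avg}) is subtracted from (\ref{alg}), the term $M_{n+1}$ cancels, and we get
\begin{equation}
\dot w(s)=h(x_n,y_n)+\varepsilon_{n+1}+u_n,\qquad t_n<s<t_{n+1}. \label{slope}
\end{equation}
On this interval the defect $\Xi(s):=\dot w(s)-f(s,w(s))$ is therefore
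\begin{equation}
\Xi(s)=\varepsilon_{n+1}-\dot z(s)+u_n+\big[h(x_n,y_n)-h(w(s),Y(s))\big]. \label{defect}
\end{equation}

\section{Error bounds}

It remains to see that $u_n$ and $\Xi$ are small.

\subsection{Bound on $u_n$}

\begin{lem}\label{lem:u}
For all $n\ge0$, $\rms{u_n}\le\sigma\sqrt a$.
\end{lem}

\begin{proof}
Being a fixed linear combination of $M_1,\dots,M_n$, the vector $u_n$ is orthogonal to $M_{n+1}$ in $L^2$. By induction from $u_0=0$,
\[
\rms{u_{n+1}}^2=(1-a)^2\rms{u_n}^2+a^2\rms{M_{n+1}}^2\le(1-a)a\sigma^2+a^2\sigma^2=a\sigma^2.\qedhere
\]
\end{proof}

\subsection{Bound on $\Xi$}

\begin{lem}\label{lem:xi}
For all $n\ge0$ and $t_n<s<t_{n+1}$,
\[
\rms{\Xi(s)}\le\varepsilon^*+\epsilon K_\gamma L_\lambda+(1+L)\sigma\sqrt a+L(H+\varepsilon^*+\epsilon K_\gamma)a.
\]
\end{lem}

\begin{proof}
Put $\tau:=s-t_n$, so that $0<\tau<a<1$. By (\ref{slope}),
\[
w(s)-x_n=-(1-\tau)u_n+\tau\big[h(x_n,y_n)+\varepsilon_{n+1}\big].
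\]
Lemma \ref{lem:u} gives $\rms{w(s)-x_n}\le\sigma\sqrt a+(H+\varepsilon^*)a$, and (\ref{speed}) gives $\nom{Y(s)-y_n}\le\epsilon K_\gamma a$. By (A2), the bracket in (\ref{defect}) has $L^2$ norm at most $L$ times the sum of these two bounds. The other three terms of (\ref{defect}) contribute at most $\varepsilon^*$, $\epsilon K_\gamma L_\lambda$ and $\sigma\sqrt a$.
\end{proof}

\section{Main result}\label{sec:main}

\begin{thm}\label{thm:main}
Assume (A1)--(A5) and $(\dagger)$, and put
\[
K_1:=\sigma+\frac{\cp(1+L)\sigma}{\beta},\qquad K_2:=\frac{\cp L(H+\varepsilon^*+\epsilon K_\gamma)}{\beta}.
\]
Then for all $n\ge0$,
\begin{align}
\E\big[\nom{x_n-\lambda(y(n))}^2\big]^{1/2}
&\le\frac{\cp\varepsilon^*}{\beta}+\frac{K_\gamma L_\lambda\cp\epsilon}{\beta}+K_1\sqrt a+K_2a\nonumber\\
&\qquad+\cp e^{-\beta(t_n-t_0)}\rms{x_0-\lambda(y(0))}. \label{main}
\end{align}
\end{thm}

\begin{proof}
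We have $x_n-\lambda(y(n))=u_n+w(t_n)-z(t_n)$, $w(0)=x_0$ and $t_0=0$. Apply Lemma \ref{lem:pert} to each sample path of $w$ and take $L^2$ norms. Minkowski's inequality yields
\[
\rms{x_n-\lambda(y(n))}\le\rms{u_n}+\cp e^{-\beta t_n}\rms{x_0-z(0)}+\cp\int_0^{t_n}e^{-\beta(t_n-s)}\rms{\Xi(s)}\,ds.
\]
Now insert Lemmas \ref{lem:u} and \ref{lem:xi} and use $\int_0^{t_n}e^{-\beta(t_n-s)}ds\le1/\beta$.
\end{proof}

Since $a<1\le d$,
\[
K_1\sqrt a+K_2a\le(K_1+K_2)\sqrt a\le(K_1+K_2)\max\{a^{1.5}d^{3.25},a^{0.5}d^{2.5}\}.
\]
For deterministic $x_0$, the last norm in (\ref{main}) is $\nom{x_0-\lambda(y(0))}$. Thus (\ref{main}) implies Theorem 4.1 of \cite{KBS}. The remarks below are not needed for this.

\bigskip

\noindent\textbf{Remarks}: 1. The order $\sigma\sqrt a$ cannot be improved. Take $h(x,y)=y-x$, a constant signal, $\varepsilon_n=0$ and i.i.d.\ centred noise with $\rms{M_n}=\sigma$. The mean square error then tends to $a\sigma^2/(2-a)$. In a given model $\sigma$ may itself grow with $d$, but then so does the constant $\sqrt{2C_M}/\delta$ of \cite{KBS}.

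\medskip
2. Assumption $(\dagger)$ does not make the update a contraction. Let $d=1$, $\lambda(y)=y$ and $h(x,y)=g(x-y)$ with $g(v)=-v-2\sin v$. Under (\ref{ode}), $v=x-Y$ solves $\dot v=g(v)$, so $\Phi=g(v(t))/g(v(s))$ whenever $v(s)\ne0$. Since $1/3\le-g(v)/v\le3$, assumption $(\dagger)$ holds with $\cp=9$ and $\beta=1/3$. Yet $x\mapsto x+ah(x,y)$ has derivative $1+a$ at $x=y+\pi$.

\medskip
3. If $\cp L^2a\le\beta/2$, then (A4) follows from the other assumptions and $\rms{x_0}<\infty$. Indeed, $m_n:=\max_{k\le n}\rms{x_k-\lambda(y_k)}$ is finite by (\ref{alg}), and $\rms{h(x_k,y_k)}\le Lm_n$ for $k\le n$ by (A2) and (A3). Up to time $n$ the proof therefore runs with $Lm_n$ in place of $H$. It gives $m_n\le R+m_n/2$, where $R$ is the right side of (\ref{main}) with $H=0$ and $n=0$. Hence $m_n\le2R$ for all $n$, and $H\le2LR$.

\section{Conclusion and Future Work}

The tracking bound of \cite{KBS} follows from a variance recursion for the averaged noise and a deterministic consequence of $(\dagger)$. The noise enters only through Lemma \ref{lem:u}, so the proof applies to any noise model for which $\sup_n\rms{u_n}$ can be estimated. A natural next question is what survives when $(\dagger)$ holds only near the target, where one must also control excursions from the stable region.

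\section*{Appendix: Differentiability with respect to initial data}

The following is Peano's theorem \cite[Chapter V, Theorem 3.1]{Hartman} in the globally Lipschitz case. It applies to (\ref{ode}) by (A1)--(A3), on setting $f(t,x):=f(0,x)$ for $t<0$.

\begin{thm}\label{thm:ode}
Let $f:\R\times\R^d\to\R^d$ be continuous, with $\partial_xf$ continuous and bounded. Then $\dot x=f(t,x)$ has a unique global solution $t\mapsto\varphi(t,s;x)$ with $\varphi(s,s;x)=x$, and $\varphi$ is $C^1$ in $(t,s,x)$. The matrix $\Phi=\partial_x\varphi$ satisfies
\[
\partial_t\Phi(t,s;x)=\partial_xf(t,\varphi(t,s;x))\,\Phi(t,s;x),\qquad\Phi(s,s;x)=I,
\]
and $\partial_s\varphi(t,s;x)=-\Phi(t,s;x)f(s,x)$.
\end{thm}

\begin{thebibliography}{99}

\bibitem{Alekseev} V.~M. Alekseev, An estimate for the perturbations of the solutions of ordinary differential equations (in Russian), \emph{Vestnik Moskov. Univ. Ser. I Mat. Mekh.} (1961), no.~2, 28--36.

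\bibitem{Brauer} F. Brauer, Perturbations of nonlinear systems of differential equations, \emph{J. Math. Anal. Appl.} 14 (1966), 198--206.

\bibitem{BC} M. Bravo and R. Cominetti, Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds, arXiv:2208.04193, 2022.

\bibitem{Chandak} S. Chandak, Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach, arXiv:2607.17595, 2026.

\bibitem{CYOB} S. Chandak, A. Yadav, A. Ozgur and N. Bambos, Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis, arXiv:2603.19648, 2026.

\bibitem{CDH} J. Cutler, D. Drusvyatskiy and Z. Harchaoui, Stochastic optimization under distributional drift, \emph{J. Mach. Learn. Res.} 24 (2023).

\bibitem{Hartman} P. Hartman, \emph{Ordinary Differential Equations}, 2nd ed., SIAM, 2002.

\bibitem{Khodadadian} S. Khodadadian, Stochastic tracking of drifting affine fixed points, arXiv:2610.25699, 2026.

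\bibitem{KBS} B. Kumar, V. Borkar and A. Shetty, Non-asymptotic error bounds for constant stepsize stochastic approximation for tracking mobile agents, \emph{Math. Control Signals Systems} 31 (2019). Numbering refers to arXiv:1802.07759.

\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{TB} G. Thoppe and V. Borkar, A concentration bound for stochastic approximation via Alekseev's formula, \emph{Stochastic Systems} 9 (2019), 1--26.

\bibitem{Tsitsiklis} J.~N. Tsitsiklis, Asynchronous stochastic approximation and Q-learning, \emph{Machine Learning} 16 (1994), 185--202.

\bibitem{Zhu} J. Zhu, Error bounds and applications for stochastic approximation with non-decaying gain, arXiv:2003.07357, 2020.

\end{thebibliography}

\end{document}
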